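\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\patch}{Patch}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\scshape An optimal patchability inequality for random minimum weight problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

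\begin{abstract}
Let $M$ be the least total weight of a member of a finite set family $\F$ whose ground
set carries i.i.d.\ positive weights, and let $m$ be the median of $M$. Larsson
Danielsson proved that $M$ is concentrated if any $r$ elements missing from a member of
$\F$ can be cheaply `patched', where $r$ is of order at least $\sqrt{\max_{F\in\F}|F|}$.
We show that $r=1$ is enough.

We assume a scaling condition on the weights, with a parameter $q>0$. It is weaker than
his, and covers all bounded distributions of pseudo-dimension $q$. If $\lambda_r$ is the
worst-case median cost of patching $r$ elements, we prove that
\[
\E(M-m)^2\le Cm^2\sum_{r\ge1}\frac1{r^2}\Big(\frac{\lambda_r}{m}\Big)^{\frac{2q}{q+1}},
\]
where $C$ depends only on the constants in the scaling condition, and we give
corresponding bounds on both tails. For every possible sequence $(\lambda_r/m)$, some
family with the same sequence up to constant factors attains this bound up to a constant
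factor, the weights being $(1/q)$th powers of exponentials.
\end{abstract}

\section{Introduction}
\subsection{Minimum weight problems}
Put independent $U(0,1)$ weights on the edges of $K_n$, and look for the lightest subgraph
of some prescribed kind. For spanning trees the optimal weight tends to $\zeta(3)$ in
probability~\cite{Frieze}. For perfect matchings of $K_{n,n}$, the random assignment
problem, it tends to $\zeta(2)$~\cite{AldousZeta}. Finding such a limit takes detailed
knowledge of the problem. One may hope that much less is needed to show that the optimum
is close to \emph{some} deterministic value.

We study this question for an arbitrary non-empty family $\F$ of non-empty subsets of a
finite set $S$. Each $i\in S$ has a weight $X_i>0$, and the weights are i.i.d. We write
\[
X_G:=\sum_{i\in G}X_i,\qquad M=M(\F):=\min_{F\in\F}X_F,\qquad \ell:=\max_{F\in\F}|F|,
\]
and let $m:=\min\{x:\Pr(M\le x)\ge1/2\}$ be the median of $M$. Our goal is to bound
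$|M-m|/m$.

\subsection{Earlier concentration inequalities}
For weights in $[0,1]$, Talagrand's inequality~\cite{Tal95} bounds the fluctuations of $M$
by $O(\sqrt\ell)$. In both examples above this is far larger than $M$. A standard remedy,
used in~\cite{Tal95} for the assignment problem, is to prove that the optimum contains no
heavy element and then to truncate the weights. The first step needs an argument specific
to the problem. For shortest paths with exponential weights, Aldous~\cite{AldousFPP}
showed that concentration is in fact equivalent to the heaviest edge of the optimal path
being negligible.

The closest earlier work is that of Larsson Danielsson~\cite{LD}, who gave a criterion for
general families. Delete $r$ elements from a member of $\F$, without looking at the
weights, and ask what it costs to complete the remainder to some member of $\F$. His
theorem gives concentration when this \emph{patching} cost is $o(m)$ and $r$ is a large
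multiple of $\sqrt\ell$. The method originates in his work with Federico on
$H$-factors~\cite{FLD}, and it has been applied to spanning spheres in~\cite{GHLD}. We know
of no later improvement of the general theorem.

We remove the restriction on $r$, and determine up to constant factors how much
concentration the patching costs guarantee. This has three consequences.
\begin{enumerate}
\item Under assumption~\ref{ass} on the weights, $M$ is concentrated as soon as a
\emph{single} missing element can always be patched at median cost $o(m)$
(corollary~\ref{cor}). The assumption is strictly weaker than the one in~\cite{LD}.
\item Using all values of $r$ together gives better rates (theorem~\ref{thm:main}). For
the minimum spanning tree with uniform weights, the bound $n^{-1/4}$ of~\cite{LD} becomes
$\sqrt{\log n/n}$. The true order is $n^{-1/2}$~\cite{Janson}.
\item No better variance bound follows from the orders of magnitude of the patching costs
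alone (theorem~\ref{thm:sharp}).
\end{enumerate}
As an application we show that, with uniform weights, the lightest copy in $K_n$ of any
$n$-vertex graph with bounded degrees and no isolated vertices has concentrated weight.

\subsection{Notation}
Throughout, $q>0$ and $K\ge1$ are the parameters of assumption~\ref{ass}, and
\[
\gamma:=\frac q{q+1},\qquad K':=2^{1/q}K.
\]
The letters $C$ and $c$ denote positive constants that depend only on $q$ and $K$. Unless
they carry an index, they may change from line to line. The letters $r$, $k$ and $p$ denote
integers, and $E,E_i,E_i'$ denote independent exponential random variables of mean $1$.

\section{Results}
\subsection{The patchability profile}
We use the terminology of~\cite{LD}. For $G\subseteq S$, a \emph{$G$-patch} is a set
$P\subseteq S$ such that some member of $\F$ lies in $G\cup P$. Let $\rho(G)$ be the least
size of a $G$-patch, and $\patch(G)$ the least weight of one. Put
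$\B_r:=\{G\subseteq S:\rho(G)\le r\}$. Deleting $k$ elements from a set in $\B_r$ leaves a
set in $\B_{r+k}$. The family $\F$ is \emph{$(r,\lambda,\eps)$-patchable} if
\[
\Pr(\patch(G)\le\lambda)\ge1-\eps\qquad\text{for each fixed }G\in\B_r.
\]

\begin{definition}
For $r\ge1$ and $0<\eps<1$, let $\lambda(r,\eps)$ be the least $\lambda$ for which $\F$ is
$(r,\lambda,\eps)$-patchable. The \emph{profile} of $\F$ is the sequence
$(\delta_r)_{r\ge1}$, and its \emph{width} at level $p\ge1$ is $\Psi(p)$, where
\[
\delta_r:=\Big(\frac{\lambda(r,1/2)}{m}\Big)^{\gamma},\qquad
\Psi(p):=\Big(p\sum_{r\ge p}\frac{\delta_r^2}{r^2}\Big)^{1/2}.
\]
\end{definition}

The weights are positive and $\patch(G)\le\patch(\emptyset)=M$. Hence
$0<\delta_1\le\delta_2\le\dots\le1$, and $\delta_r=1$ for $r\ge\ell$. Since
$1/p\le\sum_{r\ge p}r^{-2}\le2/p$, we have
\begin{equation}\label{eq:psi}
\delta_p\le\Psi(p)\le\sqrt2,\qquad\text{and also}\qquad
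\Psi(u)\le\sqrt{u/p}\;\Psi(p)\quad\text{for }u\ge p.
\end{equation}

\subsection{The weight distribution}
\begin{assumption}\label{ass}
A random variable $X$ satisfies $A^*(q,K)$ if it is distributed as $g(E)$, for some
non-decreasing function $g:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:g}
g(ut)\le Ku^{1/q}g(t)\qquad\text{for all }u\ge1\text{ and }t>0.
\end{equation}
\end{assumption}

If $X^q$ is exponential or $U(0,1)$, this holds with $K=1$. In section~\ref{sec:dist} we
check that it follows from the assumption $A(q)$ of~\cite{LD}, and that it holds for every
bounded distribution of pseudo-dimension $q$.

\subsection{An optimal `patchability' inequality}
Theorem 2.5 of~\cite{LD} concludes the following under $A(q)$. If $\F$ is
$(r,\lambda,\eps)$-patchable with $\eps<1/4$, $\lambda\le m$ and
$r\ge\sqrt{8\ell\log(1/\eps)}$, then with probability at least $1-3\eps$,
\begin{equation}\label{eq:old}
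|M-m|\le Cm(\lambda/m)^\gamma.
\end{equation}
Our main result involves neither $\ell$ nor $|S|$.

\begin{theorem}\label{thm:main}
Suppose that the weights satisfy $A^*(q,K)$. Let $p\ge1$, $0<\eps\le1/2$ and
$\lambda:=\lambda(p,\eps)$. Then
\begin{align}
\Pr\big(M<m-Cm\Psi(p)\big)&\le e^{-p},\label{eq:lower}\\
\Pr\big(M>m+Cm\Psi(p)+C(m^{1-\gamma}\lambda^\gamma+\lambda)\big)&\le e^{-p}+\eps.
\label{eq:upper}
\end{align}
Moreover,
\begin{equation}\label{eq:var}
\Var M\le\E(M-m)^2\le Cm^2\sum_{r\ge1}\frac{\delta_r^2}{r^2}.
\end{equation}
\end{theorem}

When patchability is known for only one value of $r$, the theorem gives the following.

\begin{corollary}\label{cor}
Suppose that the weights satisfy $A^*(q,K)$, and that $\F$ is $(r,\lambda,\eps)$-patchable
for some $r\ge1$ and $0<\eps\le1/2$. Put
\[
\delta:=(\lambda/m)^\gamma,\qquad\eta:=\delta+\sqrt{\frac{\delta\log(1/\eps)}{r}}.
\]
Then $\E(M-m)^2\le Cm^2(\delta^2+\delta/r)$, and with probability at least $1-3\eps$,
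\begin{equation}\label{eq:cor}
|M-m|\le Cm\,(\eta+\eta^{2/\gamma}).
\end{equation}
In particular, for fixed $q$ and $K$, we have $M/m\to1$ in $L^2$ along any sequence of
families that are $(1,o(m),1/2)$-patchable.
\end{corollary}

So for $\lambda\le m$, the bound \eqref{eq:old} holds as soon as $r$ is of order at least
$\delta^{-1}\log(1/\eps)$. The hypothesis $r\ge\sqrt{8\ell\log(1/\eps)}$ is a special case,
as we check in remark~\ref{rem:old}. We make no attempt to optimise constants, and we do
not recover the inequality with explicit constants from which \eqref{eq:old} is deduced
in~\cite{LD}.

Next we make precise in what sense these results are optimal. Call a sequence
$d=(d_r)_{r\ge0}$ \emph{admissible} if it is non-decreasing and concave, $d_0=0$, and
$d_r=1$ for all large $r$. Define $\Psi_d(p)$ like $\Psi(p)$, with $d_r$ in place of
$\delta_r$. Under $A^*(q,K)$, every profile is within constant factors of an admissible
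sequence (remark~\ref{rem:adm}).

\begin{theorem}\label{thm:sharp}
Let the weights be distributed as $E^{1/q}$. For every admissible $d$ and every
$0<\eps\le1/2$ there is a family $\F$ such that
\begin{equation}\label{eq:sharp1}
c\,d_r\le\delta_r\le\big(\lambda(r,\eps)/m\big)^\gamma\le C\,d_r\qquad\text{for all }r\ge1,
\end{equation}
and such that, for every $p\ge1$, each of the events
\begin{equation}\label{eq:sharp2}
\{M\le m-cm\Psi_d(p)\}\qquad\text{and}\qquad\{M\ge m+cm\Psi_d(p)\}
\end{equation}
has probability at least $e^{-p/2}/10$. The constants depend only on $q$.
\end{theorem}

Thus, whatever the profile, neither \eqref{eq:var} nor the term $m\Psi(p)$ in the two tail
bounds can be reduced by more than a constant factor. This is a worst-case statement: a
particular family may be better concentrated than its profile predicts. Some further term
is needed in \eqref{eq:upper}, because $\Psi$ is bounded and $M$ need not be. We do not
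claim that ours is best possible when it exceeds $m\Psi(p)$.

\subsection{Proof strategy for theorem~\ref{thm:main}}
Let $M_r:=\min_{G\in\B_r}X_G$ be the cost of a solution with at most $r$ holes. As
in~\cite{FLD,LD}, we compare $M_r$ with $M$ by a \emph{red-green split}, an idea of
Walkup~\cite{Walkup}: a partial solution is found in one set of weights, and patched in a
second, independent set. This shows that the quantiles of $M_r$ are not much more than
$m\delta_r$ below those of $M$.

In~\cite{LD} the comparison is used once, to complete a partial solution. We also use it at
every scale, to learn about the optimum itself. If $w_1\ge w_2\ge\dots$ are the weights in
the optimal set, then
\[
rw_r\le w_1+\dots+w_r\le M-M_r.
\]
So $w_r$ should be of order at most $m\delta_r/r$, which is the origin of the sum in
\eqref{eq:var}.

To make use of this we prove an isoperimetric inequality. It allows us to move from one
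event of probability $e^{-p}$ to another by giving up $O(p)$ coordinates, and multiplying
some of the others by a bounded factor. Only the former have to be patched. The latter
cost $O(\sqrt p)$ times the Euclidean norm of the weights in the solution.

One difficulty remains. The split compares $M$ and $M_r$ only in distribution, so our bound
on $M-M_r$ contains the fluctuations of $M$ that we are trying to estimate. We therefore
discard the $k_0p$ heaviest elements of the optimum, for a large constant $k_0$. The unknown
fluctuations then enter with a coefficient of at most $1/2$, and can be absorbed.

\section{Applications}
In this section $X_i^q\sim U(0,1)$ and $n\ge2$. In each example $|S|\le n^2$, and every
member of $\F$ has at least $n/2$ edges. By Markov's inequality, with probability at least
$3/4$ no more than $n/4$ edges are lighter than $(16n)^{-1/q}$. Hence
\begin{equation}\label{eq:mlb}
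m\ge cn^{1-1/q}.
\end{equation}

\subsection{Minimum spanning tree}
This example serves as a benchmark. The bound on the relative fluctuations obtained
in~\cite[Section 3.1]{LD} is of order $n^{-q/(2(q+1))}$.

\begin{theorem}
For the family of spanning trees of $K_n$,
\[
\frac{\sqrt{\E(M-m)^2}}{m}\le C\cdot
\begin{cases}
n^{-q/(q+1)}&\text{if }q<1,\\
\sqrt{\log n/n}&\text{if }q=1,\\
n^{-1/2}&\text{if }q>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $t\in[0,1]$, let $\Gamma_t$ be the graph of edges with weight at most $t$, and put
$z:=nt^q$. A given vertex lies in a component of $\Gamma_t$ of order $j\le n/2$ with
probability at most
\[
\binom{n-1}{j-1}j^{j-2}(z/n)^{j-1}e^{-zj/2}\le e^jz^{j-1}e^{-zj/2}.
\]
If two vertices lie in different components, one of these has order at most $n/2$. So for
two given vertices this has probability at most $Ce^{-z/2}$: sum over $j$ if $z\ge10$, and
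enlarge $C$ otherwise.

A graph $G\in\B_r$ has at most $r+1$ components. Pick vertices $x_0,x_1,\dots$, one from
each. Let $Z_t+1$ be the number of components of $G\cup\Gamma_t$. Then $Z_t$ is at most the
number of $x_j$ not connected to $x_0$ in $\Gamma_t$, and Kruskal's algorithm gives
$\patch(G)=\int_0^1Z_t\,dt$. Therefore
\[
\E\patch(G)\le Cr\int_0^1e^{-nt^q/2}\,dt\le Crn^{-1/q}.
\]
By Markov's inequality and \eqref{eq:mlb}, $\delta_r\le C(r/n)^\gamma$. Since also
$\delta_r\le1$, the sum in \eqref{eq:var} is at most
$Cn^{-2\gamma}\sum_{r\le n}r^{2\gamma-2}+1/n$, and the result follows.
\end{proof}

For $q=1$ the logarithm is not really there~\cite{Janson}. However,
theorem~\ref{thm:sharp} with $d_r=\min(1,\sqrt{r/n})$ shows that it is present for some
family obeying the same bound on the profile.

\subsection{Random assignment}
As noted in~\cite[Section 3.3]{LD}, the direct application of \eqref{eq:old} to this
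problem gives concentration only for $q>1$. Patching one edge works for every $q$.
Concentration itself is known here by methods specific to matchings (see the references
in~\cite{LD}), and in the classical case there is even a central limit
theorem~\cite{Mordant}.

\begin{theorem}
For the family of perfect matchings of $K_{n,n}$ and every $q>0$,
\[
\E(M-m)^2\le Cm^2(\log n/n)^{q/(q+1)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:var} we may assume that $n\ge16$. After relabelling the vertices, a given
$G\in\B_1$ contains the edges $a_ib_i$ for $1\le i<n$, and the two remaining vertices are
$a_0$ and $b_0$. For distinct non-zero $i_1,\dots,i_k$, the edges
$a_0b_{i_1},a_{i_1}b_{i_2},\dots,a_{i_k}b_0$ form a $G$-patch.

Let $k:=\lfloor\log_2(n/8)\rfloor$ and $I_0:=\{0\}$. We construct disjoint index sets
$I_1,\dots,I_k$ with $|I_j|=2^j$. At step $j$ at least $n/2$ indices are unused, so we can
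form $2^j$ disjoint groups of them, each of size at least $n/2^{j+2}$. For each group,
select the lightest edge $a_ib_{i'}$ with $i\in I_{j-1}$ and $i'$ in the group, and put $i'$
into $I_j$. Finally, select the lightest edge $a_ib_0$ with $i\in I_k$.

Each selected edge is the lightest of at least $n/16$ edges not inspected before. The
position of a minimum of i.i.d.\ continuous variables is independent of its value. Hence,
given which edges were selected, each has expected weight at most $Cn^{-1/q}$. Tracing back
from $b_0$ gives a patch made of $k+1$ selected edges. Thus
$\lambda(1,1/2)\le Cn^{-1/q}\log n$. Now use \eqref{eq:mlb} and corollary~\ref{cor} with
$r=1$ and $\delta=\delta_1\le1$.
\end{proof}

\subsection{Minimum copy of a spanning graph}
Special cases of the next statement are known, such as the concentration of $H$-factors
in~\cite{FLD}. We have not seen it stated for general graphs.

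\begin{theorem}
Let $H$ be a graph on $n$ vertices with maximum degree $\Delta$ and no isolated vertices.
Let $\F$ be the family of copies of $H$ in $K_n$, with $U(0,1)$ edge weights. Then, for an
absolute constant $C$,
\[
\E(M-m)^2\le Cm^2\sqrt\Delta\;n^{-1/(4\Delta)}.
\]
In particular, $M/m\to1$ in $L^2$ as $n\to\infty$ if $\Delta\le\log n/(3\log\log n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:mlb} and corollary~\ref{cor}, it suffices to show that
$\lambda(1,1/2)\le4\Delta n^{-1/(2\Delta)}$. Since $\lambda(1,1/2)\le1$, we may assume that
$n\ge4^\Delta\ge2(\Delta^2+1)$.

A given $G\in\B_1$ contains $H'-uv$, for some copy $H'$ of $H$ and some edge $uv$ of $H'$.
Greedily choose a vertex set $W\not\ni v$ such that the vertices of $W\cup\{v\}$ are at
pairwise distance at least $3$ in $H'$, and
\[
|W|\ge\frac n{\Delta^2+1}-1\ge4^{-\Delta}n.
\]
Exchanging $v$ with a vertex $w\in W$ turns $H'$ into another copy of $H$. Hence
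\[
P_w:=\{wx:x\in N_{H'}(v)\}\cup\{vy:y\in N_{H'}(w)\}
\]
is a $G$-patch. The sets $P_w$ are pairwise disjoint and have at most $2\Delta$ edges each.
Let $t:=|W|^{-1/(2\Delta)}\le2n^{-1/(2\Delta)}$. For each $w$, all edges of $P_w$ weigh at
most $t$ with probability at least $1/|W|$. By independence, this happens for some $w$ with
probability at least $1-1/e>1/2$, and then $\patch(G)\le2\Delta t$.
\end{proof}

Here it matters that we may take $r=1$. Paying this price for each of $\sqrt n$ missing
edges would give a bound that does not tend to $0$, while $m$ may be bounded.

\section{Proofs}
We assume $A^*(q,K)$ throughout this section. Theorem~\ref{thm:main} rests on three lemmas,
whose proofs come after that of the theorem. The first says how patching costs depend on
$r$ and $\eps$.

\begin{lemma}\label{lem:iter}
For $r,k\ge1$ and $0<\eps\le1/2$,
\[
\lambda(r,\eps^k)\le Kk^{1/q}\lambda(r,\eps)\qquad\text{and}\qquad
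\lambda(kr,\eps)\le K'k^{1/\gamma}\lambda(r,\eps).
\]
\end{lemma}

The second is a version of the red-green split~\cite[Lemma 4.1]{LD} that works under our
weaker assumption.

\begin{lemma}\label{lem:split}
Let $r,k\ge1$, $a>0$, $0<\eps<1$ and $\lambda:=\lambda(r+k,\eps)$. Then
\[
\Pr\big(M\le a+C(a^{1-\gamma}\lambda^\gamma+\lambda)\big)
\ge(1-e^{-k})(1-\eps)\,\Pr(M_r\le a).
\]
\end{lemma}

The third takes the place of Talagrand's inequality. The number of holes that it creates
does not depend on the size of the solution.

\begin{lemma}\label{lem:transfer}
Let $r,p\ge1$ and $a,\tau>0$. Suppose that with probability at least $e^{-p}$ there is a
$G\in\B_r$ with $X_G\le a$ and $\sum_{i\in G}X_i^2\le\tau^2$. Then
\[
\Pr\big(M_{r+4000p}>a+90K'\sqrt p\,\tau\big)\le e^{-p}.
\]
\end{lemma}

\subsection{The concentration inequality}
\begin{proof}[Proof of theorem~\ref{thm:main}]
Rescale the weights so that $m=1$. For $p\ge1$ let
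\[
L_p:=\min\{x:\Pr(M\le x)\ge e^{-p}\}\in(0,1],\qquad\text{and put}\qquad
\Lambda:=\sup_{p\ge1}\frac{1-L_p}{\Psi(p)}.
\]
Since $\Psi(p)\ge\delta_1>0$, the number $\Lambda$ is finite. Our main task is to show that
$\Lambda\le C$.

\medskip\noindent\emph{Step 1: holes do not save much.}
By lemma~\ref{lem:iter}, $\lambda(r+3,1/4)\le C\delta_r^{1/\gamma}$. Apply
lemma~\ref{lem:split} with $k=3$ and $\eps=1/4$, and use $\delta_r^{1/\gamma}\le\delta_r$.
This gives a constant $C_1$ such that
\begin{equation}\label{eq:star}
\Pr(M\le a+C_1\delta_r)\ge0.7\,\Pr(M_r\le a)\qquad\text{for }r\ge1,\ 0<a\le1.
\end{equation}
If $a<L_u-C_1\delta_r$, the left-hand side is less than $e^{-u}$. Hence
\begin{equation}\label{eq:Mr}
\Pr(M_r<L_u-C_1\delta_r)\le2e^{-u}\qquad\text{for all integers }r,u\ge1.
\end{equation}

\medskip\noindent\emph{Step 2: the weights in a cheap optimum.}
Let $C_2:=128K'$. Fix an integer $k_0\ge4$, depending only on $q$ and $K$, such that
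\begin{equation}\label{eq:k0}
\sum_{r>k_0}e^{-\sqrt r/2}\le\frac14\qquad\text{and}\qquad2C_2k_0^{-1/4}\le\frac12.
\end{equation}
Fix $p\ge1$. For $r>k_0p$ let $u_r:=\lceil\sqrt{pr}\rceil$, so that
$p+\sqrt r/2\le u_r\le2\sqrt{pr}$. By \eqref{eq:k0},
$\sum_{r>k_0p}2e^{-u_r}\le e^{-p}/2$. So by \eqref{eq:Mr}, with probability at least
$e^{-p}/2\ge e^{-2p}$ we have
\begin{equation}\label{eq:event}
M\le L_p\qquad\text{and}\qquad M_r\ge L_{u_r}-C_1\delta_r\quad\text{for all }r>k_0p.
\end{equation}
Suppose that \eqref{eq:event} holds. Let $F$ be an optimal member of $\F$, and let
$w_1\ge w_2\ge\dots$ be its weights, followed by zeros. Deleting the $r$ heaviest elements
of $F$ (all of them, if there are fewer) leaves a set in $\B_r$. Hence, for $r>k_0p$,
\[
rw_r\le M-M_r\le C_1\delta_r+(1-L_{u_r}).
\]
By \eqref{eq:psi},
$(1-L_{u_r})^2\le\Lambda^2\Psi(u_r)^2\le2\Lambda^2\sqrt{r/p}\,\Psi(p)^2$, and so
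\[
p\sum_{r>k_0p}\frac{(1-L_{u_r})^2}{r^2}
\le2\Lambda^2\Psi(p)^2\sqrt p\sum_{r>k_0p}r^{-3/2}\le4k_0^{-1/2}\Lambda^2\Psi(p)^2.
\]
Let $G\in\B_{k_0p}$ be $F$ without its $k_0p$ heaviest elements. Then $X_G\le L_p$, and by
the triangle inequality for the Euclidean norm,
\[
\sqrt p\,\Big(\sum_{i\in G}X_i^2\Big)^{1/2}
=\Big(p\sum_{r>k_0p}w_r^2\Big)^{1/2}\le\big(C_1+2k_0^{-1/4}\Lambda\big)\Psi(p).
\]
Now apply lemma~\ref{lem:transfer} with $2p$ in place of $p$. Using $90\sqrt2<128$ and
\eqref{eq:k0}, we obtain
\begin{equation}\label{eq:key}
\Pr(M_R\le a_p)\ge1-e^{-2p},
\end{equation}
where
\[
R:=(k_0+8000)p,\qquad a_p:=L_p+(C_1C_2+\Lambda/2)\Psi(p).
\]

\medskip\noindent\emph{Step 3: the lower tail.}
We claim that $a_p+C_1\delta_R\ge1$. This is clear if $a_p>1$. Otherwise \eqref{eq:star} and
\eqref{eq:key} give
\[
\Pr(M\le a_p+C_1\delta_R)\ge0.7(1-e^{-2})>1/2,
\]
and the claim follows because $m=1$. By lemma~\ref{lem:iter} and \eqref{eq:psi},
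$\delta_R\le C\delta_p\le C\Psi(p)$. Thus $1-L_p\le(C+\Lambda/2)\Psi(p)$ for every $p$, that
is, $\Lambda\le C+\Lambda/2$. As $\Lambda$ is finite, it is bounded by a constant. Since
$\Pr(M<L_p)\le e^{-p}$, this proves \eqref{eq:lower}.

\medskip\noindent\emph{Step 4: the upper tail.}
We now know that $a_p\le1+C\Psi(p)$, and in particular that $a_p$ is bounded by a constant.
By lemma~\ref{lem:iter}, $\lambda(R+2p,\eps)\le C\lambda$. So lemma~\ref{lem:split}, with
$r=R$ and $k=2p$, and \eqref{eq:key} give
\[
\Pr\big(M\le1+C\Psi(p)+C(\lambda^\gamma+\lambda)\big)
\ge(1-e^{-2p})^2(1-\eps)\ge1-e^{-p}-\eps.
\]
This is \eqref{eq:upper}.

\medskip\noindent\emph{Step 5: the second moment.}
Take $\eps=2^{-p}$. By lemma~\ref{lem:iter}, $\lambda\le Kp^{1/q}\delta_p^{1/\gamma}$, so
$\lambda^\gamma+\lambda\le Cp^{1/q}\delta_p$. By \eqref{eq:psi},
$\delta_p\le\Psi(p)\le\sqrt p\,\Psi(1)$. The two tail bounds therefore give
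\[
\Pr\big(|M-1|>Cp^{1/2+1/q}\Psi(1)\big)\le3\cdot2^{-p}\qquad\text{for all }p\ge1.
\]
Summing over $p$, we get $\E(M-1)^2\le C\Psi(1)^2$, which is \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor}]
Lemma~\ref{lem:iter} with $k=\lceil j/r\rceil$ shows that, for all $j\ge1$,
\begin{equation}\label{eq:subadd}
\delta_j\le\big(\lambda(j,\eps)/m\big)^\gamma\le K'\delta\,(1+j/r).
\end{equation}
We also have $\delta_j\le1$, and
$\sum_{j\ge1}\min(b^2,j^{-2})\le\int_0^\infty\min(b^2,x^{-2})\,dx=2b$ for $b>0$. Hence
\[
\Psi(p)^2\le Cp\sum_{j\ge p}\Big(\frac{\delta^2}{j^2}
+\min\Big(\frac{\delta^2}{r^2},\frac1{j^2}\Big)\Big)\le C\Big(\delta^2+\frac{p\delta}r\Big).
\]
With $p=1$, \eqref{eq:var} gives the bound on $\E(M-m)^2$, and with it the last assertion.

Next let $p:=\lceil\log(1/\eps)\rceil\le2\log(1/\eps)$. Then $\Psi(p)\le C\eta$, and
$(\lambda(p,\eps)/m)^\gamma\le C(\eta+\eta^2)$ by \eqref{eq:subadd}. Insert these in
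\eqref{eq:lower} and \eqref{eq:upper}. All the resulting powers of $\eta$ have exponents
between $1$ and $2/\gamma$, and the total failure probability is at most
$2e^{-p}+\eps\le3\eps$. This gives \eqref{eq:cor}.
\end{proof}

\begin{remark}\label{rem:old}
The corollary contains \eqref{eq:old}. Suppose that $\delta\le1$ and
$r\ge\sqrt{8\ell\log(1/\eps)}$. If $r\le\ell$, then $1=\delta_\ell\le2K'\delta\ell/r$ by
\eqref{eq:subadd}. So $\log(1/\eps)/r\le r/(8\ell)\le C\delta$, and $\eta\le C\delta$. If
$r>\ell$, then $\B_r=2^S$, and we are free to increase $r$ until $\eta\le2\delta$.
\end{remark}

\begin{remark}\label{rem:adm}
By \eqref{eq:subadd}, $\delta_j\le K'\delta_r(1+j/r)$ for all $j,r\ge1$. Put $d_0:=0$ and
$d_j:=\min\{1,\inf_{r\ge1}K'\delta_r(1+j/r)\}$ for $j\ge1$. Then
$\delta_j\le d_j\le2K'\delta_j$ for $j\ge1$. An infimum of non-decreasing affine functions is
non-decreasing and concave, and lowering the value at $0$ preserves both properties. So $d$
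is admissible.
\end{remark}

\subsection{Splitting the weights}
\begin{proof}[Proof of lemma~\ref{lem:iter}]
The minimum of $n$ independent copies of $E$, multiplied by $n$, is distributed as $E$. So
by \eqref{eq:g} we can couple the weights with $n$ independent copies
$Y^{(1)},\dots,Y^{(n)}$ of themselves in such a way that
\[
X_i\le Kn^{1/q}\min_{j\le n}Y^{(j)}_i\qquad\text{for all }i\in S.
\]
Write $\lambda:=\lambda(r,\eps)$. For the first inequality take $n=k$, as
in~\cite[Section 7]{LD}. With probability at least $1-\eps^k$, a given $G\in\B_r$ has a
patch of weight at most $\lambda$ in at least one of the copies.

For the second, take $n=2k-1$ and $G\in\B_{kr}$. We enlarge $G$ in $n$ rounds. In round $j$,
choose a smallest patch $Q$ of the current set $G$, and a subset $Q_0\subseteq Q$ of size
$\min(r,|Q|)$. The set $G\cup(Q\setminus Q_0)$ lies in $\B_r$ and is independent of
$Y^{(j)}$. So with conditional probability at least $1-\eps$ it has a patch $P$ with
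$Y^{(j)}_P\le\lambda$. In that case we call the round a success and add $P$ to $G$. Then
$Q\setminus Q_0$ is a patch of the new set, so $\rho(G)$ has dropped by at least $r$ or is
now $0$.

The patches from the first $k$ successes together form a patch of the original set, of
$X$-weight at most $K(2k)^{1/q}k\lambda=K'k^{1/\gamma}\lambda$. The probability of fewer than
$k$ successes is at most $\varphi(\eps):=\Pr(\mathrm{Bin}(2k-1,\eps)\ge k)$. The derivative
$\varphi'(\eps)$ is a positive multiple of $(\eps(1-\eps))^{k-1}$, so $\varphi$ is convex on
$[0,1/2]$. As $\varphi(0)=0$ and $\varphi(1/2)=1/2$, we get $\varphi(\eps)\le\eps$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:split}]
Let $s:=\frac12\min\{1,(\lambda/a)^\gamma\}$. Give each $i\in S$ a green weight
$Y_i:=g(E_i)$ and a red weight $Y'_i:=g(E'_i)$. Independently, \emph{mark} each $i$ with
probability $2s$, and let $\xi_i$ be the indicator that $i$ is marked. Put
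\[
T_i:=\min\{(1+\xi_i)E_i,\ E'_i/s\}.
\]
By the convexity of the exponential function,
\[
\Pr(T_i>t)=\big((1-2s)e^{-t}+2se^{-t/2}\big)e^{-st}\ge e^{-t}.
\]
So the independent weights $g(T_i)$ stochastically dominate the $X_i$, and it suffices to
bound the optimum for the weights $g(T_i)$. By \eqref{eq:g},
\begin{equation}\label{eq:T}
g(T_i)\le\min\big\{(1+K'\xi_i)Y_i,\ Ks^{-1/q}Y_i'\big\}.
\end{equation}

First reveal the green weights. With probability $\Pr(M_r\le a)$ there is a $G\in\B_r$ with
$Y_G\le a$. Fix one, and list its elements in order of decreasing green weight
$y_1\ge\dots\ge y_n$. Put $y_{n+1}:=0$.

Next reveal the marks. Let $N_j$ be the number of marked elements among the first $j$ in
the list. Since $\E e^{\xi_i}=1+2s(e-1)\le e^{4s}$, the sequence $\exp(N_j-4sj)$ is a
non-negative supermartingale starting at $1$. By the maximal inequality, with probability
at least $1-e^{-k}$ we have $N_j\le4sj+k$ for all $j$. Suppose that this holds. Delete the
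first $k$ marked elements of the list (all of them, if there are fewer), leaving a set
$G'\in\B_{r+k}$. Summation by parts gives
\[
\sum_{i\in G'}\xi_iY_i=\sum_{j=1}^n(N_j-k)_+\,(y_j-y_{j+1})
\le4s\sum_{j=1}^nj(y_j-y_{j+1})=4sY_G.
\]

Finally reveal the red weights, which are independent of $G'$. With probability at least
$1-\eps$ there is a $G'$-patch $P$ with $Y'_P\le\lambda$. By \eqref{eq:T}, the set $G'\cup P$
then has weight at most
\[
a+4K'sa+Ks^{-1/q}\lambda.
\]
If $\lambda\le a$, then $sa$ and $s^{-1/q}\lambda$ are both at most
$2^{1/q}a^{1-\gamma}\lambda^\gamma$, because $\gamma/q=1-\gamma$. If $\lambda>a$, both are at
most $2^{1/q}\lambda$. The lemma follows.
\end{proof}

\subsection{An isoperimetric inequality}
We combine features of Talagrand's convex distance~\cite{Tal95} and of his two-level
inequality for the exponential measure~\cite{Tal91} (see also~\cite{Maurey}). The proof
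follows his scheme of induction on the number of coordinates. Costs that depend convexly on
a random move go back to Marton~\cite{Marton}, and related weak transport inequalities are
studied in~\cite{AS}. We need our own version because $g$ may be discontinuous, and because
we must count the coordinates that move far.

Let $\nu$ be the law of $E$, regarded as a measure on $(0,\infty]$. Let
$B\subseteq(0,\infty]^n$ be a non-empty Borel set which is \emph{increasing}, that is, closed
under increasing any coordinate. A \emph{route} from $x\in(0,\infty)^n$ to $B$ is a random
vector $\sigma\in\{1,2,\infty\}^n$ such that $\sigma x:=(\sigma_ix_i)_{i\le n}$ always lies in
$B$. Its \emph{cost} is
\[
\sum_{i=1}^n\Big(\Pr(\sigma_i=2)^2+\Pr(\sigma_i=\infty)\Big),
\]
which is a convex function of the law of $\sigma$. Let $D(x,B)$ be the least cost of a route.
It depends only on which of the $3^n$ points $\sigma x$ lie in $B$, so it is a Borel function
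of $x$.

\begin{lemma}\label{lem:iso}
Let $\kappa:=1/1000$. If $B$ is an increasing Borel set with $\nu^n(B)>0$, then
\[
\int e^{\kappa D(x,B)}\,d\nu^n(x)\le\frac1{\nu^n(B)}.
\]
\end{lemma}

The one-dimensional ingredient is a Poincar\'e inequality for doubling.

\begin{claim}\label{claim:poincare}
If $f:(0,\infty)\to[0,1]$ is non-increasing, then
\[
\Var f(E)\le40\,\E\big(f(E)-f(2E)\big)^2.
\]
\end{claim}

\begin{proof}
Let $t_0:=\log2$, $f_1:=(f-f(t_0))_+$ and $f_2:=(f(t_0)-f)_+$, and write $\|\cdot\|$ for the
$L^2$ norm. The function $f_1$ vanishes on $[t_0,\infty)$. On $(0,t_0]$ the density of $2E$ is
at most $2^{-1/2}$ times that of $E$. Hence $\|f_1(2E)\|\le2^{-1/4}\|f_1(E)\|$.

The function $f_2$ is non-decreasing and vanishes on $(0,t_0]$. For $t\ge t_0$ we have
$\Pr(2E>t)\ge2^{1/2}\Pr(E>t)$. Hence $\|f_2(2E)\|\ge2^{1/4}\|f_2(E)\|$.

Now $f(E)-f(2E)$ is the sum of the non-negative variables $f_1(E)-f_1(2E)$ and
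$f_2(2E)-f_2(E)$. By the triangle inequality, its second moment is at least
\[
(1-2^{-1/4})^2\|f_1(E)\|^2+(2^{1/4}-1)^2\|f_2(E)\|^2\ge\tfrac1{40}\|f(E)-f(t_0)\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:iso}]
The case $n=0$ is trivial. Assume the lemma for $n$, and let $B\subseteq(0,\infty]^{n+1}$. For
$t\in(0,\infty]$ let $B_t:=\{x:(x,t)\in B\}$ and $b(t):=\nu^n(B_t)$. Each $B_t$ is an
increasing set, the function $b$ is non-decreasing, and $b(\infty)>0$. For finite $t$ put
\[
f(t):=\min\Big\{1,\ \frac1\kappa\log\frac{b(\infty)}{b(t)}\Big\},\qquad
h(t):=f(t)-f(2t)\in[0,1],
\]
where $f(t)=1$ if $b(t)=0$. We first show that for each $t$,
\begin{equation}\label{eq:section}
\int e^{\kappa D((x,t),B)}\,d\nu^n(x)\le\frac{\exp\big(\kappa f(t)-\kappa h(t)^2/4\big)}{b(\infty)}.
\end{equation}

If $f(t)<1$, take a cheapest route from $x$ to $B_t$ and append the coordinate $1$. If
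$f(t)=1$, take a cheapest route from $x$ to $B_\infty$ and append the coordinate $\infty$.
Either way we get a route from $(x,t)$ to $B$. Its cost $U(x)$ equals $D(x,B_t)$ or
$D(x,B_\infty)+1$ respectively, so by induction
\[
\int e^{\kappa U}d\nu^n\le e^{\kappa f(t)}/b(\infty).
\]
This proves \eqref{eq:section} when $h(t)=0$. Otherwise $f(2t)<1$, and by induction
$V(x):=D(x,B_{2t})$ satisfies $\int e^{\kappa V}d\nu^n\le e^{\kappa f(2t)}/b(\infty)$. A
cheapest route from $x$ to $B_{2t}$, with the coordinate $2$ appended, is a second route from
$(x,t)$ to $B$. Use the second route with probability $\theta:=h(t)/2$, and the first one
otherwise. The last coordinate is then $2$ with probability exactly $\theta$. By convexity
in the other coordinates,
\[
D((x,t),B)\le(1-\theta)U(x)+\theta V(x)+\theta^2.
\]
H\"older's inequality now bounds the left-hand side of \eqref{eq:section} by
$\exp(\kappa(f(t)-\theta h(t)+\theta^2))/b(\infty)$, as required.

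Write $f$ and $h$ for $f(E)$ and $h(E)$. We have
$\nu^{n+1}(B)=\E b(E)\le b(\infty)\E e^{-\kappa f}$. So by \eqref{eq:section} it remains to
prove that
\[
\Pi:=\E e^{\kappa f-\kappa h^2/4}\cdot\E e^{-\kappa f}\le1.
\]
Let $\tilde f$ be an independent copy of $f$. Since $\cosh y\le1+y^2$ for $|y|\le1$,
\[
\E e^{\kappa f}\cdot\E e^{-\kappa f}=\E\cosh\big(\kappa(f-\tilde f)\big)\le1+2\kappa^2\Var f.
\]
Also $e^{-\kappa h^2/4}\le1-\kappa h^2/8$ and $0\le f\le1$. Together with
claim~\ref{claim:poincare}, this gives
\[
\Pi\le1+2\kappa^2\Var f-\frac{\kappa e^{-\kappa}}8\E h^2
\le1+\kappa\Big(80\kappa-\frac{e^{-\kappa}}8\Big)\E h^2\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:transfer}]
Put $g(\infty):=\infty$, and associate to $x\in(0,\infty]^S$ the weights $g(x_i)$. Let
$A\subseteq(0,\infty)^S$ be the event in the hypothesis. Let $B$ be the increasing set of those
$x$ for which $M_{r+4000p}>a+90K'\sqrt p\,\tau$, and suppose that $\nu^S(B)>e^{-p}$. As
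$\nu^S(A)\ge e^{-p}$, lemma~\ref{lem:iso} gives an $x\in A$ with $D(x,B)\le2000p$. Let $G\in\B_r$
witness that $x\in A$, and let $\sigma$ be a cheapest route from $x$ to $B$. Put
\[
I:=\{i:\sigma_i=\infty\},\qquad Z:=\sum_{i\in G:\ \sigma_i=2}g(x_i).
\]
Then $\E|I|\le2000p$, and $\E Z\le\tau\sqrt{2000p}$ by the Cauchy--Schwarz inequality. By
Markov's inequality, some outcome of $\sigma$ has both $|I|\le4000p$ and $Z\le90\sqrt p\,\tau$.
For this outcome $G\setminus I\in\B_{r+4000p}$. Since $g(2t)\le K'g(t)$, the weight of
$G\setminus I$ at the point $\sigma x$ is at most $a+K'Z$. This contradicts $\sigma x\in B$.
\end{proof}

\section{Which weight distributions are covered}\label{sec:dist}
Assumption $A(q)$ of~\cite{LD} requires that for each $s\in(0,1)$, the variable $X\ge0$ can be
coupled with two independent copies $Y,Y'$ of itself so that
$X\le\min\{(1-s)^{-1/q}Y,\,s^{-1/q}Y'\}$. The variable $X$ has \emph{pseudo-dimension} $q$ if
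$\Pr(X\le x)/x^q$ has a positive finite limit as $x\downarrow0$. For such weights,
\cite[Section 5]{LD} outlines an approximation argument, to be carried out separately for
each family. For bounded weights this is no longer needed.

\begin{proposition}
Let $X$ be a non-negative random variable.
\begin{enumerate}
\item If $X$ satisfies $A(q)$ and is not almost surely $0$, then it satisfies $A^*(q,2^{1/q})$.
\item If $X$ is bounded and has pseudo-dimension $q$, then it satisfies $A^*(q,K)$ for some $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar F(x):=\Pr(X>x)$ and $g(t):=\min\{x:\bar F(x)\le e^{-t}\}$. Then $g$ is non-decreasing,
and $g(E)$ is distributed as $X$. Assumption $A(q)$ implies that
\begin{equation}\label{eq:Aq}
\bar F(x)\le\bar F\big((1-s)^{1/q}x\big)\,\bar F\big(s^{1/q}x\big).
\end{equation}
Taking $x=0$ shows that $\bar F(0)=1$, so $g>0$. Induction on $k$, with $s=1/k$, gives
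$\bar F(k^{1/q}x)\le\bar F(x)^k$. Hence $g(kt)\le k^{1/q}g(t)$ for integers $k\ge1$. Taking
$k=\lceil u\rceil\le2u$ proves the first part.

In the second part, $g(t)/\min(t,1)^{1/q}$ lies between two positive constants. This gives
\eqref{eq:g}, with $K$ equal to their ratio.
\end{proof}

The uniform distribution on $[0,1]\cup[2,3]$ is covered by the second part. It violates
\eqref{eq:Aq} for every $q$, as one sees by taking $x=2$ and $s$ small. So our assumption is
strictly weaker.

Some condition on the upper tail of the weights is necessary. The distribution with
$\bar F(x)=(1+x)^{-1/2}$ has pseudo-dimension $1$, and for $\F=\{S\}$ it gives
$\lambda(1,1/2)=3=o(m)$ as $|S|\to\infty$. Yet $M/|S|^2$ converges to a non-degenerate stable
law.

\section{Lower bounds on the fluctuations}
The extremal families are covering problems. A demand is to be met from a large reservoir of
small items, whose total cost is nearly deterministic, and from a few large items of
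prescribed sizes. The reservoir supplies the patches, and the large items create the
fluctuations.

\begin{proof}[Proof of theorem~\ref{thm:sharp}]
Let $n$ be the least index with $d_n=1$, and put $v_j:=d_j-d_{j-1}$. Then
$v_1\ge\dots\ge v_n>0$, and these numbers sum to $1$. Write $v_J:=\sum_{j\in J}v_j$ and
$\beta:=6^{1/q}$. For a large integer $N\ge n$, let $S$ be the disjoint union of a reservoir
$S_0$ and blocks $S_1,\dots,S_n$, where
\[
|S_0|=\lceil(\gamma/\beta)^qN^{q+2}\rceil,\qquad|S_j|=\lceil Nv_j^{-q}\rceil\quad(1\le j\le n).
\]
Define
\[
\val(G):=\frac{|G\cap S_0|}N+\sum_{j\ge1:\ G\cap S_j\ne\emptyset}v_j,
\]
and let $\F$ consist of the minimal sets with $\val(F)\ge2$. The assertions are invariant
under scaling, so we let the weights be distributed as $(NE)^{1/q}$. All limits below are
taken as $N\to\infty$, with $d$ and $\eps$ fixed.

\medskip\noindent\emph{The limiting problem.}
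The least weight in $S_j$ converges in distribution to $v_jE_j^{1/q}$. Now consider a fixed set
of $N'=|S_0|-O(N)$ reservoir elements. The $k$th smallest of $N'$ exponentials can be
represented as $\sum_{i\le k}E'_i/(N'-i+1)$, jointly in $k$. So by the law of large numbers, for
fixed $t\in[0,2]$ the lightest $\lceil tN\rceil$ of these elements have total weight converging
in probability to
\begin{equation}\label{eq:reservoir}
\lim_{N\to\infty}\sum_{k\le tN}\Big(\frac{Nk}{N'}\Big)^{1/q}
=\frac\beta\gamma\int_0^tu^{1/q}\,du=\beta t^{1/\gamma}.
\end{equation}
It follows that $M$ converges in distribution to $\Phi(\mathbf E)$, where
$\mathbf E:=(E_1,\dots,E_n)$ and
\[
\Phi(x):=\min_{J\subseteq[n]}\Big\{\sum_{j\in J}v_jx_j^{1/q}+\beta(2-v_J)^{1/\gamma}\Big\}
\in[\beta,2^{1/\gamma}\beta].
\]
Passing to a subsequence, we may assume that $m$ converges to some
$m_\infty\in[\beta,2^{1/\gamma}\beta]$, which is then a median of $\Phi(\mathbf E)$.

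Call $j$ \emph{good} if $1/40\le E_j\le4$. This fails with probability at most
$1/40+e^{-4}<1/20$. By Markov's inequality, for any fixed numbers $\alpha_j\ge0$,
\begin{equation}\label{eq:good}
\Pr\Big(\sum_{j\text{ good}}\alpha_j\ge\frac12\sum_j\alpha_j\Big)\ge0.9.
\end{equation}

\medskip\noindent\emph{The profile.}
If $G\in\B_r$, then $2-\val(G)\le\min(2,d_r+r/N)\le2d_r$, because $d_r\ge\min(1,r/n)$ by
concavity. If $G$ needs patching at all, then $|G\cap S_0|<2N$, and any $\lceil2d_rN\rceil$
elements of $S_0\setminus G$ form a patch. Apply \eqref{eq:reservoir} with $N'=|S_0|-2N$, and note
that $d_r$ takes finitely many values. For large $N$ we get
$\lambda(r,\eps)\le2\beta(2d_r)^{1/\gamma}$ for all $r$. This is the upper bound in
\eqref{eq:sharp1}.

For the lower bound we may assume that $r\le n$, by monotonicity. Let $G$ consist of $N$
reservoir elements and one element from each $S_j$ with $j>r$. Then $G\in\B_r$, and $\patch(G)$
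converges in distribution to
\[
\min_{J\subseteq[r]}\Big\{\sum_{j\in J}v_jE_j^{1/q}+\beta(d_r-v_J)^{1/\gamma}\Big\}.
\]
By \eqref{eq:good}, with probability at least $0.9$ the good $j\le r$ have $\sum v_j\ge d_r/2$.
On that event, each $J$ either has $v_J\le3d_r/4$, or contains good indices with
$\sum v_j\ge d_r/4$. In both cases the expression in braces is at least $cd_r^{1/\gamma}$. Hence
$\lambda(r,1/2)\ge cd_r^{1/\gamma}$ for large $N$, which completes the proof of
\eqref{eq:sharp1}.

\medskip\noindent\emph{The fluctuations.}
If $p>n$ then $\Psi_d(p)\le\sqrt2\le\sqrt2\,\Psi_d(n)$, so it suffices to treat $p\le n$. We first
find numbers $h_1,\dots,h_n\in[0,1/2]$ with
\begin{equation}\label{eq:h}
\sum_jh_j^2\le p/4\qquad\text{and}\qquad\sum_jv_jh_j\ge\Psi_d(p)/8.
\end{equation}
For this we separate the $p$ largest $v_j$ from the rest, as in the theory of Rademacher
sums~\cite{MS}. Let $\tau^2:=\sum_{j>p}v_j^2$. Hardy's inequality states that
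$\sum_r(r^{-1}\sum_{j\le r}\alpha_j)^2\le4\sum_j\alpha_j^2$. Since $d_r=d_p+\sum_{p<j\le r}v_j$ for
$r\ge p$, it gives
\[
\Psi_d(p)\le\sqrt2\,d_p+2\sqrt p\,\tau\le4\max(d_p,\sqrt p\,\tau).
\]
If $d_p\ge\sqrt p\,\tau$, let $h_j:=1/2$ for $j\le p$. Otherwise let $h_j:=\sqrt p\,v_j/(2\tau)$ for
$j>p$, and note that $h_j\le pv_j/(2d_p)\le1/2$. In both cases the remaining $h_j$ are $0$, and
\eqref{eq:h} holds.

The function $\beta t^{1/\gamma}$ has slope greater than $\beta$ on $[1,2]$. So if $x_j\le6$, then
$j$ belongs to every $J$ attaining the minimum in $\Phi(x)$. Consequently
$\Phi(x)-v_jx_j^{1/q}$ does not depend on $x_j$ in the range $x_j\le6$. Moreover, $\Phi$ is
non-decreasing in every coordinate. Let $\mathbf E^\pm:=((1\pm h_j)E_j)_{j\le n}$. Changing one
coordinate at a time, we find that
\[
\pm\big(\Phi(\mathbf E^\pm)-\Phi(\mathbf E)\big)
\ge\sum_{j\text{ good}}v_jE_j^{1/q}\,\big|(1\pm h_j)^{1/q}-1\big|\ge c\sum_{j\text{ good}}v_jh_j.
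\]
For each sign, $\pm(\Phi(\mathbf E)-m_\infty)\ge0$ with probability at least $1/2$. By
\eqref{eq:good} and \eqref{eq:h}, there is therefore a constant $c_1>0$ such that
\[
\Pr(\mathbf E^\pm\in A^\pm)\ge0.4,\qquad\text{where }
A^\pm:=\{x:\pm(\Phi(x)-m_\infty)\ge c_1\Psi_d(p)\}.
\]
Let $\phi$ be the density of the law of $\mathbf E^\pm$ with respect to that of $\mathbf E$. Then
\[
\E\,\phi(\mathbf E)^2=\prod_j\int_0^\infty\frac{e^{t-2t/(1\pm h_j)}}{(1\pm h_j)^2}\,dt
=\prod_j\frac1{1-h_j^2}\le e^{2\sum_jh_j^2}\le e^{p/2}.
\]
By the Cauchy--Schwarz inequality, $\Pr(\mathbf E\in A^\pm)\ge0.16\,e^{-p/2}$. Finally, $M-m$
converges in distribution to $\Phi(\mathbf E)-m_\infty$. So for large $N$,
\[
\Pr\big(\pm(M-m)>c_1\Psi_d(p)/2\big)\ge e^{-p/2}/10
\]
for both signs and all $p\le n$. Since $m\le C$, this proves \eqref{eq:sharp2}.
\end{proof}

\begin{remark}
Corollary~\ref{cor} is also optimal up to constants when $\eta\le1$ and $\eps\le10^{-3}$. Given
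such $r$, $\delta$ and $\eps$, take $d_j:=\min\{1,\delta(1+j/r)\}$ for $j\ge1$, and
$p:=\lfloor\log(1/\eps)\rfloor$. The family of theorem~\ref{thm:sharp} has
$(\lambda(r,\eps)/m)^\gamma$ of order $\delta$. Since $p\le r/\delta$, and $d_j=1$ for
$j\ge r/\delta$, we have $\Psi_d(p)\ge\max\{\delta,\sqrt{p\delta/(2r)}\}\ge c\eta$. So
$|M-m|\ge cm\eta$ with probability at least $\sqrt\eps/10>3\eps$. In this range, then,
$\delta^{-1}\log(1/\eps)$ is the right order for the least $r$ that guarantees \eqref{eq:old}.
\end{remark}

\end{document}
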